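# An Optimal Gap between Theory and Algorithm for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrepancy theories of unsupervised domain adaptation guarantee a classifier with small target error, and adversarial algorithms are designed to find it. We determine how much of this guarantee can be obtained in polynomial time. For linear classifiers with margin $\rho$, minimizing the hinge loss on the source alone comes within a factor $O(1/\rho)$ of the margin disparity discrepancy (MDD) bound. We prove that no efficient learner achieves a factor $(1/\rho)^{1-\delta}$, for any $\delta>0$, unless NP = RP. The learner may use target data in any way and output any efficiently computable classifier. The result holds for every margin factor $\gamma>1$, and also for $\gamma=1$ when the weights are nonnegative. For unrestricted signs and $\gamma=1$, beating random guessing is hard even when the MDD bound and the $\mathcal H\Delta\mathcal H$-divergence are arbitrarily small. The main reduction uses lossless expanders and no PCP theorem. It also shows that minimum disagreement for halfspaces in $\mathbb R^n$ is hard to approximate within $n^{1-\delta}$, which is optimal.

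## 1. Introduction

A classifier trained on a source distribution often has to predict on a different target distribution, for which no labels are available. Discrepancy theories explain when this is possible (Mansour et al., 2009; Ben-David et al., 2010). If hypotheses disagree at similar rates on the two domains, and one hypothesis is accurate on both, then source labels suffice.

Adversarial algorithms try to realize these guarantees. Zhang et al. (2019) brought the two sides closer with the margin disparity discrepancy. Their bound applies to scoring functions, takes a supremum over a single hypothesis, and leads directly to a minimax training objective.

A computational gap remains. It is known that discrepancies are hard to evaluate, but a learner need not evaluate them. It need not return a member of the hypothesis class either, and algorithms that learn representations do not. Can some efficient learner deliver the target error that the theory promises?

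This paper gives a tight answer for linear scoring functions. The best polynomial-time guarantee is $(1/\rho)^{1-o(1)}$ times the bound, and a support vector machine that ignores the target already attains it. The proof rests on a new inapproximability theorem for sparse solutions of linear programs. That theorem also raises the hardness factor for minimizing halfspace errors from subpolynomial (Arora et al., 1997) to the optimal $n^{1-\delta}$.

## 2. Preliminaries

### 2.1. Learning Setup

Inputs lie in the Euclidean unit ball $\mathcal B\subset\mathbb R^n$ and labels lie in $\{\pm1\}$. A vector $w$ defines the scoring function $f(x,y)=y\langle w,x\rangle$ and the classifier $h_w(x)=\operatorname{sign}\langle w,x\rangle$. The hypothesis space $\mathcal F$ is either $\mathcal B$ or its nonnegative part $\mathcal B_+$, and $\mathcal H=\{h_w:w\in\mathcal F\}$.

A learner receives labeled examples from the source $P$ and unlabeled examples from the target $Q$. It is *efficient* if it runs in time $\operatorname{poly}(n,1/\rho,1/\epsilon)$. Its output is an arbitrary, possibly randomized, circuit $h$, with error $\mathrm{err}_Q(h)=\Pr_Q[h(x)\ne y]$. Its guarantees must hold with probability at least $2/3$.

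### 2.2. Margin Loss

Let $\Phi_\rho(a)=\min\{1,(1-a/\rho)_+\}$ for $0<\rho\le1$. The margin loss and the margin disparity are
$$
\mathrm{err}^{(\rho)}_D(w)=\mathbb E_D\Phi_\rho(y\langle w,x\rangle),\qquad
\mathrm{disp}^{(\rho)}_D(w',w)=\mathbb E_D\Phi_\rho(h_w(x)\langle w',x\rangle).
$$
Replacing $y$ by $h_w(x)$ matters only where $h_w$ errs, so
$$
\big|\mathrm{disp}^{(\rho)}_D(w',w)-\mathrm{err}^{(\rho)}_D(w')\big|\le \mathrm{err}^{(\rho)}_D(w).\tag{1}
$$

For a *margin factor* $\gamma\ge1$, define
$$
\begin{aligned}
d_{w,\gamma}&=\sup_{w'\in\mathcal F}\Big(\mathrm{disp}^{(\rho)}_Q(w',w)-\gamma\,\mathrm{disp}^{(\rho)}_P(w',w)\Big),\\
\lambda_\gamma&=\min_{w\in\mathcal F}\Big(\gamma\,\mathrm{err}^{(\rho)}_P(w)+\mathrm{err}^{(\rho)}_Q(w)\Big),\\
B_\gamma(w)&=\gamma\,\mathrm{err}^{(\rho)}_P(w)+d_{w,\gamma}+\lambda_\gamma .
\end{aligned}
$$
Then $\mathrm{err}_Q(h_w)\le B_\gamma(w)$ (Appendix D). For $\gamma=1$ this is Proposition 3.3 of Zhang et al. (2019). Their algorithm weights the source disparity by $\gamma\in\{2,3,4\}$, using a cross-entropy surrogate. We call $B_\gamma=\inf_{w\in\mathcal F}B_\gamma(w)$ the *MDD bound*.

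**Definition 2.1 (Adaptation Ratio).** A learner has ratio $\alpha=\alpha(n,\rho)$ if it guarantees $\mathrm{err}_Q(h)\le\alpha B_\gamma+\epsilon$ for all $P,Q,\rho,\epsilon$.

## 3. Theoretical Guarantees

This section states the lower bounds. Their proofs are in Appendices A–C. Throughout, $\delta\in(0,1/2)$ is an arbitrary constant.

### 3.1. Hardness of Attaining the MDD Bound

**Theorem 3.1 (Optimal Gap).** *Suppose that either*

*(a) $\mathcal F=\mathcal B$ and $\gamma>1$ is fixed, or*

*(b) $\mathcal F=\mathcal B_+$ and $\gamma\ge1$ is fixed.*

*Unless NP = RP, no efficient learner has adaptation ratio $(n+1/\rho)^{1-\delta}$.*

Section 4 gives ratio $3+1/\rho$ in both cases, so the exponent cannot be improved. In particular, adaptation is easy when the bound is much smaller than $\rho$. Slightly above that level, even weak prediction becomes hard.

**Theorem 3.2 (Threshold).** *Let $\mathcal F=\mathcal B$. Unless NP = RP, no efficient learner has target error at most $1/2-\delta$ on all problems that satisfy $B_\gamma\le\rho^{1-\delta}$ for some $1\le\gamma\le\rho^{-\delta}$.*

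Theorem 3.1 leaves out the case $\mathcal F=\mathcal B$, $\gamma=1$. There we rule out every constant ratio, but we do not determine the exponent. The result also covers the classical divergence $d_{\mathcal H\Delta\mathcal H}=\sup_{h,h'\in\mathcal H}|\Pr_Q[h\ne h']-\Pr_P[h\ne h']|$.

**Theorem 3.3 (Unweighted Bounds).** *Let $\mathcal F=\mathcal B$. Unless NP = RP, no efficient learner has target error at most $1/2-\delta$ on all problems with $B_1+d_{\mathcal H\Delta\mathcal H}\le\delta$.*

The hard problems share one form. Two groups of features suggest the same label on the source and opposite labels on part of the target. The hypothesis class can use only one group accurately, so the bound is small and the correct target labels are determined. Deciding which group is usable is NP-hard.

### 3.2. Sparse Solutions and Proper Learning

For a matrix $A$, let $\operatorname{viol}(z)=\|Az\|_1+\|z^-\|_1$ measure the violation of the system $Az=0$, $z\ge0$.

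**Theorem 3.4 (Sparse or Spread).** *There is an absolute integer constant $C$ such that the following holds for every fixed integer $t\ge2$. Given a 3CNF formula $\varphi$ with $\nu$ variables and $M$ clauses, let $W$ be the least power of two that is at least $8t\nu^2M$, and put*
$$N=W^{t^3},\qquad \Lambda=W^{Ct^2}=N^{C/t}.$$
*In polynomial time one can construct a $\{0,\pm1\}$ matrix $A$ with between $N$ and $N\Lambda$ columns, at most $N\Lambda$ rows, at most $\Lambda$ nonzero entries per row, and a distinguished variable $z_0$, such that:*

1. *If $\varphi$ is satisfiable, then $Az=0$ has a $0/1$ solution with $z_0=1$ and at most $\Lambda$ ones.*
2. *Otherwise, every real $z$ with $z_0=1$ and $\operatorname{viol}(z)\le1/\Lambda$ has at least $N/\Lambda$ coordinates that are at least $1/N$.*

The system describes flows through branching programs that read an assignment while computing two hashes of it. If the flows have few heavy states, expansion lets us trace most of their mass along one short list of actual assignments. That list must contain a satisfying assignment.

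**Corollary 3.5 (Halfspaces).** *Unless NP = RP, no efficient algorithm outputs, for every labeled distribution $D$, a halfspace with error at most*
$$(n+1/\rho)^{1-\delta}\min_{w\in\mathcal B}\mathrm{err}^{(\rho)}_D(w)+\epsilon.$$
*Under the same assumption, the minimum number of points of a labeled set in $\mathbb R^n$ that a halfspace misclassifies cannot be approximated within $n^{1-\delta}$ in polynomial time.*

A factor $O(n)$ is achievable by repeatedly deleting an infeasible subsystem of the size given by Helly's theorem. Both exponents are therefore optimal.

## 4. Algorithm

The matching algorithm has no adversary and uses no target data. It runs projected stochastic gradient descent on
$$
\min_{w\in\mathcal F}\ \mathbb E_P\big(1-y\langle w,x\rangle/\rho\big)_+ .\tag{2}
$$

**Proposition 4.1.** *For either hypothesis space and every $\gamma\ge1$, $O(\gamma^2/(\rho\epsilon)^2)$ steps produce $\widehat w$ such that, with probability at least $2/3$,*
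$$\mathrm{err}_Q(h_{\widehat w})\le(3+1/\rho)B_\gamma+\epsilon.$$

The proof, in Appendix D, is the standard comparison between hinge loss and margin loss.

## 5. Related Work

**Domain Adaptation Theory.** The bounds studied here are due to Ben-David et al. (2010), Mansour et al. (2009) and Zhang et al. (2019). Hanneke & Kpotufe (2019) also compare target and source errors multiplicatively. Chandrasekaran et al. (2024) show that testing discrepancy is intractable. Klivans et al. (2026) show that distribution-free learning with certification of the shift is equivalent to PQ learning, and so inherits barriers such as learning DNF. Our learners are promised a small bound and need not certify anything.

**Hardness of Learning Halfspaces.** Arora et al. (1997) proved hardness of minimum disagreement for every constant factor, and for almost polynomial factors under a stronger assumption. Guruswami & Raghavendra (2009) and Feldman et al. (2009) proved that weak proper learning is NP-hard at constant noise. Diakonikolas et al. (2019) treat proper learning with a margin.

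For improper learners, Daniely (2016) obtained almost polynomial factors under an average-case assumption. Factors close to $1/\rho$ were known for convex surrogates and kernel methods (Ben-David et al., 2012; Daniely et al., 2014). NP-hardness of ordinary improper learning faces known barriers (Applebaum et al., 2008), and we do not prove it. Our reductions use the fact that they never have to generate target labels.

**Techniques.** The hash functions are the expanders of Guruswami et al. (2009), in the linear form noted by Cheraghchi (2010). Dispersers and perfect hashing were used to create large gaps by Umans (1999) and Marx (2013). Choosing the satisfiable one of two formulas is the promise problem of Even et al. (1984). The recursive amplification and the use of exact cover follow ideas of Arora et al. (1997). As we recall it, OpenAI announced polynomial-factor hardness for closest vector and nearest codeword in 2026, using Reed–Solomon moment constraints. That result is not used here.

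## 6. Conclusion

In the settings of Theorem 3.1, polynomial running time costs a factor $(1/\rho)^{1-o(1)}$ relative to the MDD bound. Neither unlabeled target data nor a richer output class improves the exponent in the worst case. Better guarantees for efficient adversarial training must therefore assume more than a small value of this bound. The exponent for $\mathcal F=\mathcal B$ and $\gamma=1$ remains open.

## Appendix A. Sparse or Spread Solutions

This appendix proves Theorem 3.4. Set
$$\eta=\frac1{8\nu M},\qquad q=W^t,\qquad D=W^{t-1},\qquad S=D^t.$$

### A.1. Hash Functions

Identify $u\in\mathbb F_q^\nu$ with a polynomial of degree less than $\nu$. Fix an irreducible polynomial $E$ of degree $\nu$, which can be found in polynomial time in characteristic two. For $\omega\in\mathbb F_q$, let
$$H_\omega(u)=\big((u^{D^j}\bmod E)(\omega)\big)_{j=0}^{t-1}\in\mathbb F_q^t.$$

**Lemma A.1 (Guruswami et al., 2009, Theorem 3.3).** *Every $X\subseteq\mathbb F_q^\nu$ with $|X|\le D^t$ satisfies*
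$$\sum_{\omega}|H_\omega(X)|\ge\big(q-(\nu-1)(D-1)t\big)|X|.$$

Since $D$ is a power of two, each $H_\omega$ is additive.

A *view* is a pair $r=(\omega,c)$, where $c$ is a clause. There are $k=qM$ views. Pad each binary prefix $u$ with zeros to length $\nu$, and define its *state* in view $r$ by
$$g_r(u)=(H_\omega(u),u|_c)\in\mathbb F_q^t\times\mathbb F_2^3.$$
For $u$ of length $i$ and a bit $b$, we have $g_r(ub)=g_r(u)+b\,g_r(e_{i+1})$. As $\nu Dt/q\le\eta$, every set $X$ of at most $S$ prefixes of equal length satisfies
$$\mathbb E_r|g_r(X)|\ge(1-\eta)|X|.\tag{3}$$

### A.2. The Basic System

For each ordered pair of views $(r,r')$, form a layered graph with vertices $(i,a,a')$, where $0\le i\le\nu$ and $a,a'$ are states. For $i<\nu$ and each bit $b$, an edge leads from $(i,a,a')$ to
$$\big(i+1,\ a+b\,g_r(e_{i+1}),\ a'+b\,g_{r'}(e_{i+1})\big).$$
A vertex in the last layer is *accepting* if its stored bits satisfy both clauses. Paths from $(0,0,0)$ to accepting vertices correspond to assignments that satisfy these two clauses.

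The system has a *root* variable $z_0$, a *flow* variable $F_{r,r',i}(a,a',b)$ for each edge, and *probe* variables $p_{r,i}(a,b)$ for $0\le i<\nu$. Its equations are:

1. In each graph, outflow minus inflow is $z_0$ at $(0,0,0)$ and zero at every other nonaccepting vertex.
2. $\sum_{a'}F_{r,r',i}(a,a',b)=p_{r,i}(a,b)$ and $\sum_aF_{r,r',i}(a,a',b)=p_{r',i}(a',b)$.
3. $\sum_{a,b}p_{r,i}(a,b)=z_0$.

A satisfying assignment gives a $0/1$ solution with $z_0=1$, in which $k\nu$ probes and $k^2\nu$ flow variables are nonzero.

**Lemma A.2.** *Suppose $\varphi$ is unsatisfiable, $z_0>0$, and the violation of the basic system is at most $\eta z_0/(3k)$. Then more than $S$ probes have value at least $\eta z_0/S$.*

*Proof.* Scale so that $z_0=1$, and replace negative variables by zero. Each nonroot variable occurs in at most $3k$ equations, so the absolute residuals now sum to at most $\eta$.

*Extracting assignments.* Decompose the edge weights of each graph into paths from vertices with excess outflow to vertices with excess inflow. Keep the paths from $(0,0,0)$ to accepting vertices. Their total weight is at least one minus the sum of the absolute residuals of type 1. Whenever they exceed the probe in an equation of type 2, scale down the paths counted by that equation. This loses at most its absolute residual.

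We obtain a nonnegative measure $\pi_{r,r'}$ of mass at least $1-\eta$ on assignments that satisfy both clauses. For each prefix $u$ of length $i$, the mass of the assignments beginning with $ub$ satisfies
$$
\pi_{r,r'}(ub)\le\min\big\{p_{r,i}(g_r(u),b),\ p_{r',i}(g_{r'}(u),b)\big\}.\tag{4}
$$

*Building lists.* Suppose that at most $S$ probes are at least $\eta/S$. We construct sets $L_i\subseteq\{0,1\}^i$ with $|L_i|\le S$, and subsets $L_{r,i}\subseteq L_i$ on which $g_r$ is injective. For $i=0$, all of them consist of the empty string.

Given these sets at step $i$, define for $u\in L_i$ and $b\in\{0,1\}$
$$
\mu_i(ub)=\mathbb E_r\Big[\mathbf 1[u\in L_{r,i}]\;p_{r,i}(g_r(u),b)\Big].
$$
Injectivity and the equations of type 3 give $\sum_x\mu_i(x)\le1+\eta$.

Let $L_{i+1}=\{x:\mu_i(x)\ge\eta/S\}$. Each member $ub$ has a view $r$ with $u\in L_{r,i}$ and $p_{r,i}(g_r(u),b)\ge\eta/S$. By injectivity, different members give different probes. Hence $|L_{i+1}|\le S$.

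List $L_{i+1}$ as $x_1,x_2,\dots$ in decreasing order of $\mu_i$. Let $L_{r,i+1}$ contain the first string in each fiber of $g_r$. Applying (3) to $\{x_1,\dots,x_J\}$ gives, for every $J$,
$$\sum_{j\le J}\Pr_r[x_j\notin L_{r,i+1}]\le\eta J.$$
Summation by parts yields $\sum_j\mu_i(x_j)\Pr_r[x_j\notin L_{r,i+1}]\le\eta(1+\eta)$. At most $2S$ strings were left out of $L_{i+1}$, and their total weight is at most $2\eta$. Therefore
$$
\sum_x\mu_i(x)\Pr_r[x\notin L_{r,i+1}]\le4\eta.\tag{5}
$$

*Following the mass.* Draw $r,r'$ independently and uniformly. By (4), the expected $\pi_{r,r'}$-mass of assignments $\sigma$ with
$$\sigma_{\le i}\in L_{r,i}\quad\text{and}\quad\sigma_{\le i+1}\notin L_{r',i+1}$$
is at most the left side of (5). The same holds with $r$ and $r'$ exchanged. So the expected mass that has stayed in both lists decreases by at most $8\eta$ per step, and
$$
\mathbb E_{r,r'}\,\pi_{r,r'}\big[\sigma_{\le\nu-1}\in L_{r,\nu-1}\big]\ \ge\ 1-\eta-8(\nu-1)\eta\ =\ 1-\tfrac1M+7\eta.
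$$
On the other hand, $\pi_{r,r'}$ is supported on assignments that satisfy the clause of $r'$, and every assignment violates some clause. By (4), the same expectation is at most
$$
\sum_x\mu_{\nu-1}(x)\Pr_{r'}[x\text{ satisfies the clause of }r']\le(1+\eta)\big(1-\tfrac1M\big).
$$
This is a contradiction. ∎

### A.3. Proof of Theorem 3.4

Start with one copy of the basic system at depth $0$. Make each probe of a copy at depth $d<t-1$ the root of a new copy at depth $d+1$. Let $Az=0$ collect all the equations.

A copy has $16\nu Mq^{t+1}$ probes, which is between $W^{t^2}$ and $W^{t^2+t+1}$. It has $W^{O(t^2)}$ variables and equations. Hence there are at least $N$ variables and at most $tW^{t^3-1}$ copies. Each equation lies within one copy, so the size bounds hold for a large absolute $C$.

If $\varphi$ is satisfiable, use the solution of Section A.2 in every copy whose root is one, and zero in the others. As $k\nu\le W^{t+1}$, this gives $W^{O(t^2)}$ ones.

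Now let $\varphi$ be unsatisfiable, $z_0=1$ and $\operatorname{viol}(z)\le1/\Lambda$. For large $C$ we have $1/\Lambda\le(\eta/2)^t/(3k)$. We show by induction that at least $(S/2)^d$ roots at depth $d$ have value at least $(\eta/S)^d$. Here the probes of the deepest copies count as roots at depth $t$.

The case $d=0$ holds. For $d<t$, a copy with such a root that fails the hypothesis of Lemma A.2 has violation greater than $\frac{\eta}{3k}(\eta/S)^d$. There are fewer than $\frac12(S/2)^d$ such copies. Each remaining copy supplies more than $S$ probes of value at least $(\eta/S)^{d+1}$, which completes the induction.

Finally, $(S/2)^t\ge N/\Lambda$ and $(\eta/S)^t\ge1/N$. ∎

## Appendix B. From Linear Programs to Examples

We take $C$ large enough that $\Lambda\ge400$ and $\Lambda\ge1+\log_2(3N\Lambda)$. Put $\beta=\Lambda^{-5}$.

**Lemma B.1 (Penalties).** *Given $\varphi$, one can sample in polynomial time a linear form $\ell$, whose coefficients have $\ell_1$-norm at most $6N\Lambda^4$, such that:*

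1. *If $\varphi$ is satisfiable, there is $z^*\ge0$ with $z_0^*=1$, $\|z^*\|_2\le\Lambda$ and $\Pr[\ell(z^*)<0]\le\Lambda/N$.*
2. *Otherwise, every $z$ with $z_0>0$ satisfies $\Pr[\ell(z)\le-z_0]\ge\beta$.*

*Proof.* Let $u=(z,Az,-Az)\in\mathbb R^m$. Then $m\le3N\Lambda$ and $\|u^-\|_1=\operatorname{viol}(z)$. Choose one of three forms with equal probability:

- (i) $\Lambda z_0-\sum_jz_j$.
- (ii) $-Nz_j$, for a uniform coordinate $j$.
- (iii) $2\Lambda^2\frac mc\sum_{j\in J}u_j$, where $c$ is a uniform power of two in $[1,m]$ and $J$ is a uniform $c$-subset of $[m]$.

The norm bound follows from the row sparsity of $A$. For the sparse solution of Theorem 3.4, only form (ii) can be negative, and this has probability at most $\Lambda/N$.

For part 2, scale so that $z_0=1$ and write $v=\operatorname{viol}(z)$. If $\sum_jz_j\ge\Lambda+1$, form (i) is at most $-1$. If $v\le1/\Lambda$, Theorem 3.4 shows that form (ii) is at most $-1$ with probability at least $\Lambda^{-2}$. In the remaining case,
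$$\|u^+\|_1=v+\sum_jz_j\le2\Lambda^2v.$$

Since $\sum_{a\le m}1/a\le\Lambda$, there is an $a\ge1$ such that $a$ entries of $u$ are at most $-\tau$, where $\tau=v/(a\Lambda)$. Mark these $a$ entries. Let $c$ be the largest power of two with $c-1\le(m-1)/(16\Lambda^3a)$. Then
$$\frac{m}{32\Lambda^3a}\le c\le\frac ma.$$

Condition on this $c$ and on a given marked entry lying in $J$. Each other entry lies in $J$ with probability at most $1/(16\Lambda^3a)$. So $J$ contains another marked entry with probability at most $1/16$. The positive entries in $J$ have expected sum at most $\tau/8$, so their sum exceeds $\tau/2$ with probability at most $1/4$.

Thus, given $c$, with probability at least $ac/(2m)\ge1/(64\Lambda^3)$ the set $J$ contains exactly one marked entry and $\sum_{j\in J}u_j\le-\tau/2$. Form (iii) is then at most $-\Lambda^2a\tau=-\Lambda v\le-1$. The overall probability is at least $1/(192\Lambda^4)\ge\beta$. ∎

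From now on fix $t\ge12C/\delta$, so that $N^\delta\ge\Lambda^{12}$.

**Proof of Corollary 3.5.** Draw the form $z_0$ or the form $z_0+\ell(z)$ with equal probability. Draw a uniform label $y$, and let $x$ be the coefficient vector of the form times $y/(7N\Lambda^4)$. Put $\rho=1/(7N\Lambda^5)$.

If $\varphi$ is satisfiable, $z^*/\Lambda$ has margin loss at most $\Lambda/N$. Otherwise, for every $z$, the form is nonpositive with probability at least $\beta/2$. On that event, a halfspace with normal $z$ and any bias misclassifies one of the two choices of $y$. So every halfspace has error at least $\beta/4$.

We have $(n+1/\rho)^{1-\delta}\Lambda/N=O(\Lambda^{-6})$, which is less than $\beta/16$ for large formulas. Running the algorithm with $\epsilon=\beta/16$ and estimating its error therefore decides satisfiability. This gives NP ⊆ BPP, and hence NP = RP.

For the second statement, draw $O(nN^2)$ examples. By the VC inequality, with probability at least $0.9$ every halfspace has empirical error within $1/N$ of its true error. The gap is thus preserved up to a constant factor. ∎

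## Appendix C. Hardness of Domain Adaptation

**Lemma C.1 (Even et al., 1984).** *Suppose a randomized polynomial-time algorithm, given two 3CNF formulas of which exactly one is satisfiable, identifies that one with probability at least $0.6$. Then NP = RP.*

*Proof.* Amplify the success probability. Given a formula, apply the algorithm to its two restrictions on the first variable, keep the chosen restriction, and repeat. If both restrictions are satisfiable, either answer will do. Verify the final assignment. ∎

**Lemma C.2.** *Suppose some $w^*\in\mathcal F$ has margin loss at most $e$ on both domains, and*
$$\mathrm{err}^{(\rho)}_Q(w)\le\gamma\,\mathrm{err}^{(\rho)}_P(w)+\tau\qquad\text{for all }w\in\mathcal F.$$
*Then $B_\gamma\le5\gamma e+\tau$.*

*Proof.* By (1), $d_{w^*,\gamma}\le\tau+(1+\gamma)e$. Also $\lambda_\gamma\le(1+\gamma)e$. Adding $\gamma e$ proves the claim. ∎

### C.1. Proofs of Theorems 3.1 and 3.2

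Let exactly one of $\varphi_0,\varphi_1$ be satisfiable. Pad them to the same large numbers of variables and clauses. Write $w=(z^0,z^1)$, with one block for each formula, so that $n\le2N\Lambda$. Let $\mathrm g$ index the satisfiable formula and $\mathrm b$ the other one. Define the linear forms
$$
s=z_0^0+z_0^1,\qquad \Delta=3\big(z_0^{\mathrm g}-z_0^{\mathrm b}\big),\qquad T=s+3\ell_j(z^j),
$$
where $j\in\{0,1\}$ is uniform and $\ell_j$ is the penalty for $\varphi_j$. Let $T^+$ be obtained from $T$ by setting the negative coefficients of $\ell_j$ to zero.

A random form defines an example as follows. Draw a uniform label $y$, and let $x$ be the coefficient vector times $y/(20N\Lambda^4)$. Then $x\in\mathcal B$. Put $\rho=1/(20N\Lambda^5)$. The margin loss of $w$ is a nonincreasing function $\psi$ of the value of the form, and $\psi=1$ on $(-\infty,0]$.

We use the following mixtures. In case (a), $\kappa$ is a fixed positive integer with $\kappa\ge1/(\gamma-1)$.

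| Result | Source $P$ | Target $Q$ | $\theta$ |
|---|---|---|---|
| Theorem 3.1(a) | $s$ with probability $\theta$, else $T$ | $\Delta$ with probability $\theta$, else $T$ | $\beta/(3\kappa)$ |
| Theorem 3.1(b) | $s$ with probability $\theta$, else $T$ | $\Delta$ with probability $\theta$, else $T^+$ | $\beta/3$ |
| Theorem 3.2 | $s$ with probability $\theta$, else $T$ | $\Delta$ | $1/2$ |

Exchanging $\mathrm g$ and $\mathrm b$ only negates $\Delta$. Since $y$ is uniform, labeled source examples and unlabeled target examples can be sampled without knowing $\mathrm g$. On the inputs generated by $\Delta$, the two values of $\mathrm g$ give opposite labels.

Let $w^*$ equal $z^*/\Lambda$ in block $\mathrm g$ and zero in block $\mathrm b$. It lies in $\mathcal B_+$ and has margin loss at most $\Lambda/N$ on each distribution in the table.

Call $w$ *misleading* if $s>0$ and $z_0^{\mathrm b}>s/3$. We use two facts.

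- If $w$ is not misleading, then $\psi(\Delta)\le\psi(s)$. Indeed, either $s\le0$ or $\Delta=3s-6z_0^{\mathrm b}\ge s$.
- If $w$ is misleading, then $\Pr[T\le0]\ge\beta/2$, by Lemma B.1.

**Theorem 3.1(a).** If $w$ is not misleading, its target margin loss is at most its source margin loss. If it is misleading, its source loss is at least $(1-\theta)\beta/2\ge\beta/3$, and its target loss exceeds its source loss by at most $\theta\le(\gamma-1)\beta/3$. In both cases $\mathrm{err}^{(\rho)}_Q(w)\le\gamma\,\mathrm{err}^{(\rho)}_P(w)$.

**Theorem 3.1(b).** For $w\ge0$ we have $T^+\ge\max\{T,s\}$. If $w$ is not misleading, the target loss is at most the source loss term by term. If it is misleading, then
$$
\mathrm{err}^{(\rho)}_P(w)-\mathrm{err}^{(\rho)}_Q(w)\ge\Big((1-\theta)\frac\beta2-\theta\Big)\big(1-\psi(s)\big)\ge0.
$$

In both parts, Lemma C.2 gives $B_\gamma\le5\gamma\Lambda/N$. For large formulas,
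$$(n+1/\rho)^{1-\delta}B_\gamma=O(\gamma\Lambda^{-6})\le\theta/8.$$
Run the supposed learner with $\epsilon=\theta/8$. This takes time polynomial in the size of the formulas. Its target error is at most $\theta/4$, so its error on the inputs generated by $\Delta$ is at most $1/4$. Estimating its agreement with the two opposite labelings identifies $\mathrm g$. Lemma C.1 proves Theorem 3.1. ∎

**Theorem 3.2.** Take $\gamma=4/\beta$, which is at most $\rho^{-\delta}$. If $w$ is not misleading, its target loss is at most twice its source loss. If it is misleading, its source loss is at least $\beta/4=1/\gamma$. Lemma C.2 gives
$$B_\gamma\le20\Lambda^6/N=400\Lambda^{11}\rho\le\rho^{1-\delta}.$$
A classifier with target error at most $1/2-\delta$ identifies $\mathrm g$, and Lemma C.1 applies. ∎

### C.2. Proof of Theorem 3.3

We use the following theorem of Bellare et al. (1993), in the form given by Arora et al. (1997). For every constant $G>1$, a formula can be mapped in polynomial time to sets $S_1,\dots,S_L\subseteq U$ and an integer $K\ge1$. If the formula is satisfiable, $K$ of the sets partition $U$. Otherwise every cover of $U$ has at least $GK$ sets.

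Fix a rational $0<e\le\delta/11$, and a constant $G$ with $\exp(-eG)\le e$. Define the random form
$$
\xi(z)=\sum_{u\in U}R_u\Big(\sum_{j:\,u\in S_j}z_j-z_0\Big)+\sum_{j\in J}R'_jz_j .
$$
Here $J$ contains each $j\in[L]$ independently with probability $e/K$. The coefficients $R_u,R'_j$ are independent and uniform on $\{1,\dots,\lceil(4L+1)/e\rceil\}$.

For a satisfiable formula, let $z^*$ be the indicator of the partition, with $z^*_0=1$. Then $\xi(z^*)=0$ with probability at least $1-e$.

For an unsatisfiable formula, we claim that whenever $z_0\ne0$,
$$
\Pr\big[|\xi(z)+c|\le|z_0|\big]\le2e\qquad\text{for every }c\in\mathbb R.\tag{6}
$$
If no bracket in the first sum has modulus at least $|z_0|/2$, then the sets with $|z_j|\ge|z_0|/(2L)$ cover $U$. In that case $J$ contains one of them with probability at least $1-e$. So, except with probability $e$, some random coefficient multiplies a number of modulus at least $|z_0|/(2L)$. Given all other choices, at most $4L+1$ values of that coefficient produce the event in (6). This proves the claim.

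Now take two formulas as before, with independent forms $\xi_0,\xi_1$, and put $\Xi=\xi_0(z^0)+\xi_1(z^1)$. Draw a uniform label $y$. Let the source and target inputs be the coefficient vectors of
$$
y\big(z_0^{\mathrm g}+z_0^{\mathrm b}\big)+\Xi
\qquad\text{and}\qquad
y\big(z_0^{\mathrm g}-z_0^{\mathrm b}\big)+\Xi,
$$
respectively, scaled into $\mathcal B$ by a common polynomial factor. The learner's data can again be sampled without knowing $\mathrm g$. For a suitable inverse-polynomial $\rho$, the normalized vector $z^*$ in block $\mathrm g$ has margin loss at most $e$ on both domains.

Couple the two domains by using the same $y$ and $\Xi$. Fix $w$ and a threshold. If $z_0^{\mathrm b}=0$, the two scores are equal. Otherwise, (6) shows that comparing them with the threshold gives different results with probability at most $2e$. Applying this to two classifiers gives $d_{\mathcal H\Delta\mathcal H}\le4e$.

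Since $\Phi_\rho$ is an average of threshold indicators, the source and target margin losses of every $w$ differ by at most $2e$. Lemma C.2 gives $B_1\le7e$. Hence $B_1+d_{\mathcal H\Delta\mathcal H}\le\delta$.

The two values of $\mathrm g$ give opposite target labels. A classifier with error at most $1/2-\delta$ therefore identifies $\mathrm g$, and Lemma C.1 applies. ∎

## Appendix D. Analysis of Algorithm

Let $w^*$ attain $\lambda_\gamma$. By the definition of $d_{w,\gamma}$ and (1), every $w\in\mathcal F$ satisfies
$$
\mathrm{err}_Q(h_w)\le\mathrm{disp}^{(\rho)}_Q(w^*,w)+\mathrm{err}^{(\rho)}_Q(w^*)\le B_\gamma(w).
$$
Also $\mathrm{disp}^{(\rho)}_P(w,w)\le\mathrm{err}^{(\rho)}_P(w)$. Taking $w'=w$ in the supremum gives $d_{w,\gamma}\ge-\gamma\,\mathrm{err}^{(\rho)}_P(w)$, so $\lambda_\gamma\le B_\gamma$.

**Proof of Proposition 4.1.** The objective (2) is convex and $(1/\rho)$-Lipschitz. By the standard guarantee for stochastic gradient descent and Markov's inequality, the averaged iterate $\widehat w$ is $(\epsilon/\gamma)$-optimal with probability at least $2/3$. On $[-1,1]$, the hinge loss lies between $\Phi_\rho$ and $(1+1/\rho)\Phi_\rho$. Comparing with $w^*$ gives
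$$\gamma\,\mathrm{err}^{(\rho)}_P(\widehat w)\le(1+1/\rho)B_\gamma+\epsilon.$$
For every $w\in\mathcal F$, another application of (1) gives
$$
\mathrm{err}_Q(h_{\widehat w})\le\mathrm{err}_Q(h_w)+\mathrm{disp}^{(\rho)}_Q(\widehat w,w)\le2B_\gamma(w)+\gamma\,\mathrm{err}^{(\rho)}_P(\widehat w).
$$
Taking the infimum over $w$ completes the proof. ∎
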